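# Minimax rates for categorical treatment effects in IV models under association similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limits of estimation in the binary IV model of Boussim (2025), where association similarity and categorywise dominance point identify the distributions of categorical potential outcomes. I fix the number $q$ of categories and keep the first stage and all observed cell probabilities away from zero. For every assignment of small lower bounds, or margins, to the $2q$ dominance differences, I find the minimax estimation error up to constants. With two categories, the rate is always $n^{-1/2}$. With three or more categories and no margins, the minimax error for a category effect is asymptotically that of the midpoint of Manski's bounds. If two differences in distinct categories are only required to be positive and the others are at least $\delta$, the required sample size has order $\delta^{-2}$ with three categories and $\delta^{-4}$ with four or more. One estimator attains all these rates without knowing the margins. I also find the order of the worst-case width of the model's sensitivity sets when $q\ge3$.

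## 1 Introduction

A binary instrument moves only part of a population into treatment. To learn a population effect, the researcher must extrapolate to the people it does not move. An assumption can make this extrapolation unique while leaving it so sensitive to the observed probabilities that a sample reveals little about it.

Boussim (2025) proposes an assumption for unordered categorical outcomes, called *association similarity*. It equates certain odds ratios across the two treatment states. He proves point identification under *categorywise dominance*, which requires $2q$ observed differences to be positive, one for each category and treatment state. At any fixed distribution satisfying these conditions, his plug-in estimator converges at rate $n^{-1/2}$. This leaves open how large the differences must be for a given sample to be informative, and whether another estimator could need less.

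To illustrate, suppose a subsidy raises insurance coverage by fifty percentage points and the outcome is a health category. Every category is common among both the insured and the uninsured. Among the people who respond to the subsidy, however, some categories are rare. The instrument is strong by any usual measure, but some dominance differences are small.

This paper determines the cost of small differences. I fix $q$, bound the first stage and the observed cells away from zero, and give each difference its own lower bound. The main theorem gives the minimax error, up to constants, as an explicit function of these $2q$ margins.

Three conclusions follow. First, when $q\ge3$, strict dominance alone cannot deliver uniform consistency. In the worst case, association similarity then gives no asymptotic improvement over bounds that do not use it. Second, some differences can be arbitrarily small without affecting the root-$n$ rate, and I describe exactly which. All $q$ differences of one treatment state can be, whereas three differences in unfavorable positions cannot. Third, with four or more categories, two moderate weaknesses can multiply. Margins of size $\delta$ can then require $\delta^{-4}$ observations, in place of the $\delta^{-2}$ familiar from weak instruments.

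## 2 Related Literature

The closest work is Boussim (2025), who builds on the odds-ratio view of discrete dependence in Geenens (2020). The model, the identifying equations, their uniqueness, the plug-in estimator, and the sensitivity set are his. His inference argument is pointwise, and nothing here contradicts it. I am not aware of earlier uniform rates or lower bounds for this model. Chernozhukov et al. (2024) identify population effects through a different restriction on dependence.

In the absence of defiers, the dominance differences are outcome probabilities for compliers, multiplied by the complier share (Imbens and Rubin, 1997). Manski (1990) and Balke and Pearl (1997) give bounds that require no extrapolation.

Gleser and Hwang (1987) and Dufour (1997) show that valid confidence sets must be wide near a failure of identification. Staiger and Stock (1997), Han and McCloskey (2019), and Kaji (2021) develop the corresponding asymptotic theory. Ren (2025) shows that extrapolation in marginal treatment effect models can be weakly identified despite a large first-stage statistic. Hounyo (2026) proves impossibility results at discontinuities of difference-in-differences bounds for discrete outcomes. These papers do not locate the singularities of the present model or give rates near them.

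The statistical tools I use are standard: Le Cam's two-point method (Tsybakov, 2009), the modulus of continuity (Donoho and Liu, 1991), and projection of a confidence region. The new work is the calculation of that modulus. The identifying equations resemble matrix scaling, whose stability is studied by Deligiannidis et al. (2021), but the bounds here are proved directly.

## 3 Framework and dominance margins

### 3.1 Potential outcomes and observed tables

The instrument $Z$ and treatment $D$ are binary, and the outcome takes values in $\{1,\dots,q\}$, with $q\ge2$. Write $D=D_Z$ and $Y=Y_D$. The targets are $\pi_{sk}=\mathbb P(Y_s=k)$, for treatment states $s=0,1$, and $\tau_k=\pi_{1k}-\pi_{0k}$. The following assumptions are those of Boussim (2025).

**Assumption 1 (Valid instrument and interior tables).** $Z$ is independent of $(Y_0,Y_1,D_0,D_1)$, and $\mathbb P(Y_s=k,D_z=i)>0$ for all $s,k,z,i$.

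**Assumption 2 (Association similarity).** For each $z$, the $q\times2$ probability tables of $(Y_0,D_z)$ and $(Y_1,D_z)$ have equal odds ratios.

Let $p_z=\mathbb P(D=1\mid Z=z)$, and define
$$
\begin{aligned}
a_k&=\mathbb P(Y=k,D=0\mid Z=1),& a_k+\Delta^0_k&=\mathbb P(Y=k,D=0\mid Z=0),\\
b_k&=\mathbb P(Y=k,D=1\mid Z=0),& b_k+\Delta^1_k&=\mathbb P(Y=k,D=1\mid Z=1).
\end{aligned}
$$
I call $P=(a,b,\Delta^0,\Delta^1)$ a *table*. Its coordinates satisfy
$$\sum_k b_k=p_0,\qquad \sum_k a_k=1-p_1,\qquad \sum_k\Delta^0_k=\sum_k\Delta^1_k=\rho,$$
where $\rho=p_1-p_0$ is the first stage. Categorywise dominance means that every $\Delta^s_k$ is positive. Let $\mathcal T$ be the convex set of tables with all coordinates positive. Let $\mathcal T_\varepsilon$ be the subset on which $a_k,b_k\ge\varepsilon$ for all $k$. The norm $\|\cdot\|$ is always the maximum norm.

The missing cells are $x_k=\mathbb P(Y_0=k,D_0=1)$ and $w_k=\mathbb P(Y_1=k,D_1=0)$. They determine
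$$\pi_0=a+\Delta^0+x,\qquad \pi_1=b+\Delta^1+w.\tag{1}$$

Let $h_{zk}$ be the log odds ratio of category $k$ against category 1 in the table of $(Y_0,D_z)$, minus the same quantity for $(Y_1,D_z)$. Assumption 2 is the case $h=0$. For some $\lambda_0,\lambda_1>0$,
$$
\begin{gathered}
x_k(w_k+\Delta^1_k)=\lambda_0e^{h_{0k}}b_k(a_k+\Delta^0_k),\qquad
(x_k+\Delta^0_k)w_k=\lambda_1e^{h_{1k}}a_k(b_k+\Delta^1_k),\\
\sum_kx_k=p_0,\qquad \sum_kw_k=1-p_1.
\end{gathered}\tag{2}
$$

I use two facts from Boussim (2025, Theorem 1, Proposition 1, and their proofs). For $P\in\mathcal T$ and any $h$, system (2) has at most one positive solution. Every positive solution comes from a population that satisfies Assumption 1 and has table $P$ and departures $h$. That paper does not assert existence for an arbitrary table, so I add it.

**Lemma 1.** *System (2) has a positive solution for every $P\in\mathcal T$ and every $h$.*

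*Proof.* Take nonnegative $(x,w)$ with totals $p_0$ and $1-p_1$. Map it to the pair with the same totals and
$$x'_k\propto \frac{e^{h_{0k}}b_k(a_k+\Delta^0_k)}{w_k+\Delta^1_k},\qquad w'_k\propto\frac{e^{h_{1k}}a_k(b_k+\Delta^1_k)}{x_k+\Delta^0_k}.$$
This map is continuous and has positive values. Brouwer's theorem gives a fixed point, which solves (2). $\square$

Every table in $\mathcal T$ is therefore compatible with Assumptions 1 and 2. I write $\pi(P)$ and $\tau(P)$ for the identified values.

### 3.2 Dominance with margins

Fix $r\in(0,1)$ and $0<\varepsilon\le(1-r)/(2q)$. A *margin profile* is any array
$$\mu=(\mu^s_k)\in[0,r/(2q)]^{2q}.$$
The upper limit is half the average size of a difference when the first stage is $r$.

**Condition 1 (Dominance with margins $\mu$).** $P\in\mathcal T_\varepsilon$, $\rho\ge r$, and $\Delta^s_k\ge\mu^s_k$ for all $s,k$.

Let $\mathcal P(\mu)$ be the convex set of these tables. Dominance is strict even where a margin is zero, so every population considered is point identified.

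**Assumption 3 (Sampling).** The data are $n$ independent draws of $(Y,D,Z)$, and $\varepsilon\le\mathbb P(Z=1)\le1-\varepsilon$.

Suprema over $\mathcal P(\mu)$ also range over these distributions of $Z$. Unless stated otherwise, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $(q,\varepsilon,r)$. They never depend on $n$ or $\mu$.

## 4 Minimax results

### 4.1 Point estimation

A three-category example shows the difficulty. Let $a=(1,2,3)/24$ and $b=(2,1,3)/24$, so that $\rho=1/2$. For $0<t\le1$, both rows below solve (2) with $h=0$ and $\lambda_0=\lambda_1=1$.

| $24\Delta^0$ | $24\Delta^1$ | $24x$ | $24w$ | $\tau_1$ |
|---|---|---|---|---|
| $(3t,3t,12-6t)$ | $(3t,3t,12-6t)$ | $(2,1,3)$ | $(1,2,3)$ | $0$ |
| $(2t,4t,12-6t)$ | $(4t,2t,12-6t)$ | $(1,2,3)$ | $(2,1,3)$ | $(1+t)/12$ |

As $t\to0$, the two tables merge while the effects stay more than eight percentage points apart. Here two whole categories become weak. There is a second source of instability, which involves three categories.

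Call $((s,j),(s',k),(s'',l))$ a *mixed triple* if the categories $j,k,l$ are distinct and the states $s,s',s''$ are not all equal. For a nonnegative array $v=(v^s_k)$, write $v_k^+=v_k^0+v_k^1$. When $q\ge3$, define
$$I(v)=\min_{\text{mixed triples}}\Big\{v^s_j+v^{s'}_k+(v_j^++v_k^+)\,v^{s''}_l\Big\}.\tag{3}$$
When $q=2$, set $I(\Delta)=\rho$. The index $I(\Delta)$ can be calculated from the observed differences without solving (2).

**Theorem 1 (Stability).** *Suppose Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is $C=C(q,\varepsilon)$ such that, for every $P\in\mathcal T_\varepsilon$ with differences $\Delta$ and every $P'\in\mathcal T$,*
$$\|\pi(P')-\pi(P)\|\le C\,\frac{\|P'-P\|}{I(\Delta)}.$$

The zeros of the index have a simple description. Call an ordered pair $(j,k)$ with $j\ne k$ a *crossed pair* of $v$ if $v^0_j=v^1_k=0$. For $q\ge3$,
$$I(v)=0\iff v\text{ has at least two crossed pairs}.\tag{4}$$
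Indeed, a term of (3) vanishes exactly when the four entries of categories $j,k$ vanish or the three entries of the triple vanish. Either event gives two crossed pairs. Conversely, two crossed pairs give the first event if they involve only two categories. If they involve more, they contain a mixed triple of zeros.

**Theorem 2 (The boundary of dominance).** *Suppose Assumptions 1 and 2 hold. Let $P^*$ be a table with $a,b>0$, $\Delta\ge0$, and $\rho>0$.*

*(a) For each crossed pair $(j,k)$ of $\Delta$, there are tables in $\mathcal T$ with the same $a,b$ that converge to $P^*$ and along which $x_k\to p_0$ and $w_j\to1-p_1$.*

*(b) The map $\pi$ on $\mathcal T$ has a limit at $P^*$ if and only if $\Delta$ has at most one crossed pair.*

Under Assumption 1 alone, $0\le x_1\le p_0$ and $0\le w_1\le1-p_1$. By (1), these inequalities place $\tau_1$ in an interval of length $1-\rho$, which under dominance is Manski's interval. Theorem 2 shows that almost identical tables can have identified values at its opposite ends.

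**Corollary 1 (No worst-case gain without margins).** *Suppose Assumptions 1–3 hold and $q\ge3$. There is $C=C(q,\varepsilon)$ such that, for every $n$,*
$$\frac{1-r}{2}\le\inf_{\widehat\tau_1}\sup_{P\in\mathcal P(0)}\mathbb E|\widehat\tau_1-\tau_1|\le\frac{1-r}{2}+\frac C{\sqrt n}.$$
*The sample midpoint of Manski's interval satisfies the upper bound even without Assumption 2.*

I now turn to general margins. Define
$$
\kappa(\mu)=
\begin{cases}
1,&q=2,\\[2pt]
\displaystyle\min_{\text{mixed triples}}\Big\{\mu^s_j+\mu^{s'}_k+\min\big(\mu_j^++\mu_k^+,\ \mu^{s''}_l\big)\Big\},&q=3,\\[8pt]
\displaystyle\min_{\text{mixed triples}}\Big\{\mu^s_j+\mu^{s'}_k+(\mu_j^++\mu_k^+)\,\mu^{s''}_l\Big\},&q\ge4.
\end{cases}
$$

**Theorem 3 (Minimax rate).** *Suppose Assumptions 1–3 hold. For every margin profile $\mu$ and every $n\ge1$,*
$$\inf_{\widehat\tau}\ \sup_{P\in\mathcal P(\mu)}\mathbb E\|\widehat\tau-\tau(P)\|\asymp\min\Big\{1,\frac1{\sqrt n\,\kappa(\mu)}\Big\},$$
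*with $1/0=\infty$. The smallest worst-case expected diameter of a confidence set for $\tau$ with 95% coverage on $\mathcal P(\mu)$ has the same order. Both rates are attained by procedures that do not depend on $(\mu,\varepsilon,r)$.*

The effective sample size is thus $n\kappa(\mu)^2$. When $q\ge4$, we have $\kappa=I$, so the product in Theorem 1 cannot be removed. This sharpness concerns the worst case in each margin class. Individual tables in a class can be easier.

### 4.2 Sensitivity and partial identification

Let $\mathcal I_K(P)$ be the set of marginals obtained from (1) and (2) when
$$\max_kh_{zk}-\min_kh_{zk}\le K,\qquad z=0,1.$$
Boussim (2025, Proposition 1) shows that this is the sharp identified set under that restriction. Its size depends on a simpler index,
$$\nu(v)=\min_{j\ne k}\,(v_j^++v_k^+).$$

**Proposition 1 (Width of the sensitivity set).** *Suppose Assumption 1 holds and $K>0$. Every $P\in\mathcal T_\varepsilon$ satisfies $\operatorname{diam}\mathcal I_K(P)\lesssim K/\nu(\Delta)$. If $q\ge3$, then for every margin profile,*
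$$\sup_{P\in\mathcal P(\mu)}\operatorname{diam}\mathcal I_K(P)\asymp\min\{1,K/\nu(\mu)\}.$$

Set the margins of one mixed triple to zero and all others to $r/(2q)$. Then $\nu(\mu)\asymp1$ and $\kappa(\mu)=0$. Every population sensitivity set in this class has diameter $O(K)$, yet no estimator is uniformly consistent even at $K=0$. Robustness to departures from association similarity therefore does not imply robustness to sampling error.

## 5 Discussion of the rate

### 5.1 Why the margins multiply

Take $q=4$, equal values of all $a_k$ and $b_k$, and
$$\Delta^0=(\delta,\delta,\delta,r-3\delta),\qquad \Delta^1=\Big(\delta^2,\,2\delta^2,\,\tfrac{r-3\delta^2}2,\,\tfrac{r-3\delta^2}2\Big).$$
Category 3 has a small untreated difference and a large treated difference. Lemma 2 in the appendix shows that this, together with the small differences of category 1, forces $\lambda_0$ and $\lambda_1$ down to order $\delta$. Nearly all the mass of $x$ then falls in categories 1 and 2, while $w_1$ and $w_2$ have order $\delta$.

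Association similarity divides that mass by comparing the relative changes $\Delta^0_k/x_k$ and $\Delta^1_k/w_k$. The first has order $\delta$, and the second has order $\Delta^1_k/\delta$. The division therefore depends on the treated differences at scale $\delta^2$.

Lemma 4 confirms that exchanging $\Delta^1_1$ and $\Delta^1_2$ moves $\tau_1$ by an amount bounded away from zero. Detecting the exchange takes on the order of $\delta^{-4}$ observations. The fourth category is needed to carry the first stage in $\Delta^0$, which explains the different formula for $q=3$.

### 5.2 Connection with latent overlap

In this example, some missing cells have order $\delta$. A researcher willing to bound the missing cells below by a constant can remove the three-category source of instability. The two-category source remains.

**Proposition 2 (Latent overlap).** *Suppose Assumptions 1–3 hold and $q\ge3$. There is $\varepsilon_0=\varepsilon_0(q,\varepsilon,r)>0$ with the following property. For $0<\varepsilon'\le\varepsilon_0$, the minimax risk over the tables in $\mathcal P(\mu)$ with all $x_k,w_k\ge\varepsilon'$ has order*
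$$\min\Big\{1,\frac{1}{\sqrt n\,\nu(\mu)}\Big\}.$$
*The constants may also depend on $\varepsilon'$.*

## 6 Estimation

The plug-in algorithm of Boussim (2025) is justified when the sample table satisfies dominance. Near the boundary this often fails. A projection step repairs the problem.

Let $P^\circ$ be the table with $a_k=b_k=1/(4q)$ and $\Delta^s_k=1/(2q)$. Let $n_z$ be the size of instrument group $z$.

**Algorithm: rate-optimal estimation and inference**

1. **Form the sample table.** Calculate $\widehat P$ from the frequencies within instrument groups. If a group is empty, set $\widehat P=P^\circ$.
2. **Project.** Let $\widetilde P$ be the Euclidean projection of $\widehat P$ on the tables whose coordinates are all at least $1/(4qn^2)$.
3. **Solve.** Report $\widehat\tau=\tau(\widetilde P)$.
4. **Form the confidence set.** Report
$$\mathcal C_n=\{\tau(P'):P'\in\mathcal T,\ \|P'-\widehat P\|\le t_n\},\qquad t_n=\sqrt{\frac{2\log(160q)}{\max\{1,\min(n_0,n_1)\}}}.$$

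Positive sample frequencies and positive sample differences are at least $n^{-2}$. Hence $\widehat\tau$ equals the plug-in estimator whenever the sample table lies in $\mathcal T$.

**Proposition 3.** *Suppose Assumptions 1–3 hold. For every $n$ and every $P\in\mathcal T$, the set $\mathcal C_n$ covers $\tau(P)$ with probability at least $0.95$. For every $P\in\mathcal T_\varepsilon$,*
$$\mathbb E\|\widehat\tau-\tau(P)\|+\mathbb E\operatorname{diam}\mathcal C_n\lesssim\min\Big\{1,\frac1{\sqrt n\,I(\Delta)}\Big\}.$$

*Proof.* Condition on the group sizes. If both are positive, Hoeffding's inequality puts all $4q$ cell frequencies within $t_n/2$ of their probabilities, except with probability $8q/(160q)=0.05$. On this event $\|\widehat P-P\|\le t_n$. If a group is empty, that inequality holds because $t_n>1$. This proves coverage.

By Assumption 3, $\min(n_0,n_1)\ge\varepsilon n/2$ except with exponentially small probability. Thus $\mathbb E\|\widehat P-P\|+\mathbb Et_n\lesssim n^{-1/2}$. The table $(1-n^{-2})P+n^{-2}P^\circ$ is feasible in step 2, so
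$$\|\widetilde P-P\|\lesssim\|\widehat P-P\|+n^{-2}.$$
Every table used in step 4 is within $t_n+\|\widehat P-P\|$ of $P$. Theorem 1 and the bound $\|\tau\|\le1$ complete the proof. $\square$

## 7 Application: Which differences need a margin

Suppose some differences are *free*, meaning that they are only required to be positive. The others have a common margin $\delta\in(0,r/(2q)]$. Theorem 3 gives the order of the sample size needed for a small fixed worst-case error.

| Free differences | $q=3$ | $q\ge4$ |
|---|---|---|
| None, or all in one category | $\delta^{-2}$ | $\delta^{-2}$ |
| In two or more categories, with at most one crossed pair | $\delta^{-2}$ | $\delta^{-4}$ |
| At least two crossed pairs | no $n$ suffices | no $n$ suffices |

In the first row, $\mu^s_j+\mu^{s'}_k\ge\delta$ for every triple. In the second, this sum vanishes for some triple, but by (4) both remaining quantities then have order $\delta$. The third row follows from (4), since $\kappa$ and $I$ have the same zeros.

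The second row includes leaving all $q$ differences of one treatment state free. The third includes leaving only $\Delta^0_1$, $\Delta^1_2$, and $\Delta^1_3$ free, although every category then keeps a margin in one treatment state.

The insurance study in Boussim (2025) has three categories and reports that all sample differences are positive. I have not reanalyzed those data. The results here suggest also reporting the sizes of the differences, together with a set such as $\mathcal C_n$.

## 8 Conclusion

This paper gives matching upper and lower bounds for estimation under association similarity, for a fixed number of categories and with the first stage and observed cells bounded away from zero. With three or more categories, the pointwise root-$n$ result cannot be made uniform under strict dominance alone. It becomes uniform exactly when the margins have at most one crossed pair, and $\kappa(\mu)$ then gives the cost of small margins. I have not determined how the constants grow with the number of categories or as observed cells become rare.

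## A Proofs

### A.1 Two preliminary lemmas

Write $c_k=\Delta^0_k$, $d_k=\Delta^1_k$, and $\lambda=\lambda_0$. Define
$$\alpha_k=\frac{c_k}{x_k+c_k},\qquad \beta_k=\frac{d_k}{w_k+d_k},\qquad \bar\alpha_k=1-\alpha_k,\qquad\bar\beta_k=1-\beta_k.$$
Both denominators are at most one, so $\alpha_k\ge c_k$ and $\beta_k\ge d_k$.

In this subsection, $P\in\mathcal T_\varepsilon$, $\|h\|\le1$, and constants depend only on $(q,\varepsilon)$. The totals of $x$ and $w$ are at least $q\varepsilon$. Fix categories $k^*$ and $j^*$, possibly equal, with
$$x_{k^*}\ge\varepsilon,\qquad w_{j^*}\ge\varepsilon.$$

**Lemma 2 (Sizes of the missing cells).**

*(i) For all $k$, $x_k(w_k+d_k)\asymp(x_k+c_k)w_k\asymp\lambda\lesssim1$. Consequently,*
$$\lambda\lesssim x_k\lesssim\frac\lambda{d_k},\qquad \lambda\lesssim w_k\lesssim\frac\lambda{c_k},\qquad \alpha_k\asymp\frac{c_kw_k}\lambda,\qquad\beta_k\asymp\frac{d_kx_k}\lambda.$$

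*(ii) For all $j,k$, $\alpha_j+\beta_k\lesssim\alpha_k+\beta_j+\|h\|$.*

*(iii) If $h=0$, then*
$$\lambda\asymp\min_{j,k}\frac{c_j+d_k}{c_k+d_j}.$$

*Proof.* (i) By (2), $x_k(w_k+d_k)\asymp\lambda_0$ and $(x_k+c_k)w_k\asymp\lambda_1$. Taking $k=k^*$ gives $\lambda_1\lesssim w_{k^*}\lesssim\lambda_0$. Taking $k=j^*$ gives $\lambda_0\lesssim x_{j^*}\lesssim\lambda_1$. Thus $\lambda_0\asymp\lambda_1$. The remaining statements follow because all four factors are at most one.

(ii) Put $A_k=\bar\alpha_ka_k/(a_k+c_k)$ and $B_k=\bar\beta_kb_k/(b_k+d_k)$. Dividing the two product equations in (2) gives
$$A_k/B_k=(\lambda_0/\lambda_1)e^{h_{0k}-h_{1k}}.$$
Hence $\bar\alpha_j\bar\beta_k\ge A_jB_k\ge e^{-4\|h\|}A_kB_j$. For numbers $y_i\in[0,1]$, we have $1-\prod y_i\le\sum(1-y_i)$. Therefore
$$\frac{\alpha_j+\beta_k}2\le1-\bar\alpha_j\bar\beta_k\le4\|h\|+\alpha_k+\beta_j+\frac{c_k+d_j}\varepsilon.$$
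Now use $c_k+d_j\le\alpha_k+\beta_j$.

(iii) For all $j,k$, parts (i) and (ii) give
$$c_k+d_j\le\alpha_k+\beta_j\lesssim\alpha_j+\beta_k\lesssim(c_j+d_k)/\lambda.$$
For $(j,k)=(j^*,k^*)$, they also give
$$(c_j+d_k)/\lambda\asymp\alpha_j+\beta_k\lesssim\alpha_k+\beta_j\le(c_k+d_j)/\varepsilon.\qquad\square$$

When $h=0$, part (ii) becomes the balance inequality
$$\alpha_j+\beta_k\lesssim\alpha_k+\beta_j\quad\text{for all }j,k.\tag{5}$$

Next, define
$$\sigma_k=1-\bar\alpha_k\bar\beta_k,\qquad X_k=\frac{x_k}{\sigma_k},\qquad W_k=\frac{w_k}{\sigma_k},\qquad G_k=X_k+W_k.$$
Note that $\max(\alpha_k,\beta_k)\le\sigma_k\le\alpha_k+\beta_k$. Let $G_*$ be the *second largest* of the $G_k$. Then
$$1\lesssim G_*\lesssim1/\nu(\Delta).\tag{6}$$
The upper bound follows from $G_k\lesssim1/\Delta_k^+$. For the lower bound, if $j^*\ne k^*$, then two of the $G_k$ are at least $\varepsilon$. If $j^*=k^*$, then $\lambda\gtrsim1$, so every $x_k\gtrsim1$.

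Along a differentiable path of solutions, put $\xi_k=\dot x_k/x_k$ and $\zeta_k=-\dot w_k/w_k$. Logarithmic differentiation of (2) gives
$$\xi_k-\bar\beta_k\zeta_k=U+f_k,\qquad \zeta_k-\bar\alpha_k\xi_k=V+g_k.\tag{7}$$
Here $U=\dot\lambda_0/\lambda_0$ and $V=-\dot\lambda_1/\lambda_1$, while $f_k,g_k$ collect the terms involving $\dot P$ and $\dot h$. The next lemma shows that the largest $G_k$ does not affect the bound on the solution.

**Lemma 3 (The linearized system).** *Suppose (5) and (7) hold. Suppose that all $|f_k|$ and $|g_k|$, as well as $|\sum_kx_k\xi_k|$ and $|\sum_kw_k\zeta_k|$, are at most $E$. Then, for every $k$,*
$$(x_k+w_k)(|\xi_k|+|\zeta_k|)\lesssim\min(1,G_k)\,EG_*.$$

*Proof.* Label the categories so that $G_1$ is largest. Absorb $f_1$ into $U$ and $g_1$ into $V$. Then $f_1=g_1=0$, and the other $|f_k|,|g_k|$ are at most $2E$. Solving (7) gives
$$
\begin{aligned}
\sigma_k\xi_k&=(U+V)-\beta_kV+f_k+\bar\beta_kg_k,\\
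\sigma_k\zeta_k&=(U+V)-\alpha_kU+\bar\alpha_kf_k+g_k.
\end{aligned}\tag{8}
$$
Multiply these equations by $X_k$ and $W_k$, respectively, and sum over $k$. Since $f_1=g_1=0$ and $G_*\gtrsim1$,
$$
\begin{pmatrix}\sum X_k&\sum X_k\bar\beta_k\\ \sum W_k\bar\alpha_k&\sum W_k\end{pmatrix}
\begin{pmatrix}U\\V\end{pmatrix}=\begin{pmatrix}R_0\\R_1\end{pmatrix},\qquad |R_0|+|R_1|\lesssim EG_*.
$$
The determinant is
$$J=\sum_{j,k}W_jX_k(1-\bar\alpha_j\bar\beta_k)>0.$$
By (5), $1-\bar\alpha_j\bar\beta_k\gtrsim\sigma_j+\sigma_k$. Thus
$$J\gtrsim\Big(\sum w_j\Big)\Big(\sum X_k\Big)+\Big(\sum W_j\Big)\Big(\sum x_k\Big)\gtrsim G_1.$$
Every matrix entry is at most $qG_1$, so Cramer's rule gives $|U|+|V|\lesssim EG_*$. It also gives
$$U+V=\frac{R_0\sum W_k\alpha_k+R_1\sum X_k\beta_k}{J}.$$
Since $W_k\alpha_k\le w_k$ and $X_k\beta_k\le x_k$, it follows that $|U+V|\lesssim EG_*/G_1$.

Now multiply (8) by $G_k$. The terms $G_k|U+V|$, $G_k\beta_k|V|$, and $G_k\alpha_k|U|$ are all $O(EG_*)$. So is $G_k(|f_k|+|g_k|)$, because it vanishes for $k=1$. This proves the bound with factor $1$. The bound with factor $G_k$ holds because each right side of (8) is itself $O(EG_*)$. $\square$

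The positivity of $J$ uses neither (5) nor a bound on $h$. The linearization of (2) is therefore always nonsingular. By the implicit function theorem and uniqueness, the solution is continuously differentiable in $(P,h)$ for $P\in\mathcal T$.

### A.2 Proof of Theorem 1

Set $h=0$. I first show that $\|\dot\pi\|\lesssim1/I(\Delta)$ at every $P\in\mathcal T_\varepsilon$, in every direction with $\|\dot P\|\le1$.

**Step 1: A first derivative bound.** In (7),
$$f_k=O(1)-\frac{\dot d_k}{w_k+d_k},\qquad g_k=O(1)+\frac{\dot c_k}{x_k+c_k}.$$
Both are $O(1/\lambda)$ by Lemma 2(i). The adding-up equations give $|\sum\dot x_k|,|\sum\dot w_k|\le q$. Lemma 3 therefore yields
$$(x_k+w_k)(|\xi_k|+|\zeta_k|)\lesssim\min(1,G_k)\frac{G_*}\lambda,\qquad\text{and hence}\qquad\|\dot\pi\|\lesssim\frac{G_*}\lambda.\tag{9}$$

**Step 2: Passing to observed differences.** Let $s(k)=1$ if $x_k\ge w_k$, and $s(k)=0$ otherwise. If $s(k)=1$, then $\lambda/G_k\ge\lambda\beta_k/(2x_k)\asymp d_k$. If $s(k)=0$, then similarly $\lambda/G_k\gtrsim c_k$. In both cases $1/G_k\gtrsim\Delta^+_k$. Hence
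$$\lambda/G_k\gtrsim\Delta^{s(k)}_k+\lambda\Delta_k^+.\tag{10}$$

Give the labels 1 and 2, in either order, to the categories with the two largest $G_k$. Put
$$\ell=\Delta_1^{s(1)}+\Delta_2^{s(2)},\qquad S=\Delta^+_1+\Delta^+_2.$$
Then (10) gives
$$\lambda/G_*\gtrsim\ell+\lambda S.\tag{11}$$

For $q\ge3$, let $m$ be the smallest $\Delta^s_l$ for which $((s(1),1),(s(2),2),(s,l))$ is a mixed triple. For $q=2$, let $m=1$. In either case,
$$I(\Delta)\le\ell+mS.$$
Let $C_0\ge1$ be a constant to be chosen. If $m\le C_0\lambda$, then (9) and (11) give the desired bound.

**Step 3: The case $m>C_0\lambda$.** By Lemma 2(i), both $w_{k^*}+d_{k^*}$ and $x_{j^*}+c_{j^*}$ are $O(\lambda)$. Choose $C_0$ large enough that both are less than $\varepsilon m$ in the present case. Then
$$s(k^*)=1,\quad d_{k^*}<m,\qquad s(j^*)=0,\quad c_{j^*}<m.$$
In particular, $j^*\ne k^*$.

I claim that $\{j^*,k^*\}=\{1,2\}$. Suppose $k^*\notin\{1,2\}$. Since $d_{k^*}<m$, the entry $(1,k^*)$ cannot complete a mixed triple, so $s(1)=s(2)=1$. Then $j^*\notin\{1,2\}$, and $(0,j^*)$ does complete a mixed triple. This contradicts $c_{j^*}<m$. The argument for $j^*$ is symmetric.

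Take $k^*=1$ and $j^*=2$. Since $s(1)\ne s(2)$, every $k\ge3$ has $c_k,d_k\ge m$. By (10), $G_k\lesssim\lambda/m$ for these categories. Thus (9) gives
$$|\dot x_k|+|\dot w_k|\lesssim G_*/m,\qquad k\ge3.$$
Also, $x_1,w_2\ge\varepsilon$ and $w_1,x_2\lesssim\lambda$. By (9),
$$|\dot w_1|+|\dot x_2|=w_1|\zeta_1|+x_2|\xi_2|\lesssim G_*.$$
The adding-up equations now bound the two remaining derivatives, $\dot x_1$ and $\dot w_2$. We obtain $\|\dot\pi\|\lesssim G_*/m$. Finally, (11) and $m>\lambda$ give
$$\frac m{G_*}\gtrsim\frac m\lambda\,\ell+mS\ge I(\Delta).$$

**Step 4: Integration.** On $\mathcal T$, the index $I$ is at most 4 and is 8-Lipschitz. Suppose
$$\|P'-P\|\le\min\{\varepsilon/2,\ I(\Delta)/16\}.$$
Then the segment from $P$ to $P'$ lies in $\mathcal T_{\varepsilon/2}$, and the index along it is at least $I(\Delta)/2$. Integrating the derivative bound proves the theorem in this case. Otherwise $\|P'-P\|/I(\Delta)\gtrsim1$, and the theorem follows from $\|\pi(P')-\pi(P)\|\le1$. $\square$

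### A.3 Proof of Theorem 2 and Corollary 1

**Step 1: Approaching a crossed pair.** Let $(j,k)$ be a crossed pair of $P^*$, whose differences are $c^*,d^*$. For small $\eta>0$, keep $a,b$ fixed and set
$$c_j=\rho\eta^3,\qquad c_l=(1-\eta-\eta^3)c_l^*+\frac{\rho\eta}{q-1}\quad(l\ne j).$$
Define $d$ from $d^*$ in the same way, with $k$ in place of $j$. These tables lie in $\mathcal T$ and converge to $P^*$ as $\eta\to0$.

Lemma 2(iii) gives $\lambda=O(\eta^2)$. Lemma 2(i) then gives $x_l=O(\eta)$ for $l\ne k$ and $w_l=O(\eta)$ for $l\ne j$. The adding-up equations prove part (a).

**Step 2: Existence of a limit.** By Step 1 and (1), distinct crossed pairs give distinct limits of $\pi$. If there is at most one crossed pair, then $I$ is positive at $P^*$, by (4) when $q\ge3$ and by $\rho>0$ when $q=2$. Theorem 1 then makes $\pi$ Lipschitz on the part of $\mathcal T$ near $P^*$, so the limit exists. This proves part (b).

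**Step 3: The corollary.** Choose $P^*$ with $\rho=r$, all $a_k=b_k=(1-r)/(2q)$, and $\Delta_1^+=\Delta_2^+=0$. Take $\mathbb P(Z=1)=1/2$. The crossed pairs $(1,2)$ and $(2,1)$ give two sequences in $\mathcal P(0)$. Along them, $\tau_1$ tends to $(1-r)/2$ and $-(1-r)/2$, respectively.

For two sample distributions with total variation distance $\mathrm{TV}$ and parameters $\theta,\theta'$, every estimator satisfies
$$\mathbb E|\widehat\theta-\theta|+\mathbb E'|\widehat\theta-\theta'|\ge|\theta-\theta'|(1-\mathrm{TV}).\tag{12}$$
At fixed $n$, the distance $\mathrm{TV}$ between our two sequences tends to zero. This gives the lower bound.

The midpoint of Manski's interval is within $(1-\rho)/2\le(1-r)/2$ of $\tau_1$. It is a linear function of $P$, so its sample analogue has an additional expected error of $O(n^{-1/2})$. $\square$

### A.4 Proof of Theorem 3

**Step 1: The upper bounds.** By Proposition 3, it suffices to show that $I(\Delta)\gtrsim\kappa(\mu)$ on $\mathcal P(\mu)$. For $q=2$, this follows from $\rho\ge r$. For $q\ge4$, it follows because $I$ is nondecreasing in each entry.

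For $q=3$, every mixed triple satisfies $\Delta_j^++\Delta_k^++\Delta_l^{s''}\ge\rho\ge r$. Therefore
$$(\Delta_j^++\Delta_k^+)\Delta_l^{s''}\ge\frac r2\min\big(\Delta_j^++\Delta_k^+,\ \Delta_l^{s''}\big),$$
which gives the claim.

**Step 2: Two families of difficult tables.** All tables in the rest of this proof have first stage $r$ and $a_k=b_k=a$, where $a=(1-r)/(2q)$. Put $\gamma=r/q$.

I describe a table by specifying some entries of $c$ and $d$. In each vector, the unspecified entries share the remaining mass equally. If the specified entries are at most $\gamma$, then the unspecified ones are at least $\gamma$, and so exceed every permitted margin.

**Lemma 4.** *Suppose $c_1=c_2$ and $d_2=2d_1$. Then $\tau_2-\tau_1\ge d_1$. If also $q\ge3$, $d_k\ge\gamma$ for all $k\ge3$, and $d_1\ge c_1c_3$, then $\tau_2-\tau_1\gtrsim1$.*

*Proof.* Let $M=\lambda_0a(a+c_1)$. Eliminating $w_k$ from (2) gives
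$$d_k(x_k+c_1+\lambda_1a)-\frac{Mc_1}{x_k}=M-\lambda_1a^2,\qquad k=1,2.\tag{13}$$
The left side increases strictly in both $d_k$ and $x_k$, so $x_2<x_1$. Since $w_k=\lambda_1a(a+d_k)/(x_k+c_1)$, we also have $w_2>w_1$. Hence
$$\tau_2-\tau_1\ge d_1+x_1-x_2\ge d_1.$$

Under the additional conditions, Lemma 2(i) gives $x_k\lesssim\lambda\lesssim x_1$ for $k\ge3$. Adding up gives $x_1\gtrsim1$. Lemma 2(iii) with $(j,k)=(3,1)$ gives $\lambda\lesssim c_3+d_1$, and so $Mc_1\lesssim d_1$.

If $x_2\le3x_1/4$, the claim follows. Otherwise, subtracting the two equations (13) gives
$$\frac{Mc_1(x_1-x_2)}{x_1x_2}\ge d_1(2x_2-x_1)\ge\frac{d_1x_1}2.$$
Thus $x_1-x_2\gtrsim x_1^3\gtrsim1$. $\square$

**Lemma 5.** *Let $q\ge4$. There is $L=L(q,\varepsilon,r)\ge2/\gamma$ with the following property. For $u,m\in(0,1/L]$, let $P_\eta$ be specified by*
$$c_1=d_2=\eta,\qquad c_2=d_1=u,\qquad d_3=m.$$
*Then $\tau_2(P_{Lum})-\tau_2(P_{um})\gtrsim1$.*

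*Proof.* The implicit constants in this proof do not depend on $L$. In both tables, $\eta\le m$ and $c_k\ge\gamma$ for $k\ge3$. Lemma 2(iii) with $(j,k)=(1,3)$ gives $\lambda\lesssim m\le1/L$.

First take $\eta=um$. By (5) and Lemma 2(i),
$$\frac u{x_2+u}+\frac{ux_1}\lambda\asymp\alpha_2+\beta_1\lesssim\alpha_1+\beta_2\lesssim\frac{um}\lambda.$$
It follows that $x_1\lesssim m$ and $\lambda/m\lesssim x_2+u$. Also, $x_3\lesssim\lambda/m$, and $x_k\lesssim\lambda$ for $k\ge4$. Adding up gives $1\lesssim x_2+1/L$. There is therefore a constant $\theta>0$ such that $x_2\ge\theta$ for all large $L$. Then $w_2\lesssim\lambda\lesssim1/L$.

Now take $\eta=Lum$. For $k\ge3$, we have $w_k\lesssim\lambda\lesssim1/L$. For large $L$, a category with $w_k\ge\varepsilon$ must therefore be 1 or 2. If $w_2\ge\varepsilon$, then $x_2\lesssim\lambda\lesssim1/L$. If $w_1\ge\varepsilon$, then $\beta_1\le u/\varepsilon$, and (5) gives
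$$Lux_2\lesssim\frac{\eta x_2}\lambda\asymp\beta_2\lesssim\alpha_2+\beta_1\lesssim\frac u{x_2}.$$
In either case, $x_2\lesssim L^{-1/2}$.

Since $\tau_2=w_2+\eta-x_2-u$, the difference of the two effects is at least $\theta-O(L^{-1/2})$. Fix $L$ large enough that this exceeds $\theta/2$. $\square$

**Step 3: A difficult pair for every margin profile.** We may assume that all margins are positive. Indeed, replacing zero margins by small positive numbers shrinks the class, and $\kappa$ is continuous. Write $\kappa=\kappa(\mu)$. I claim that there are $P,P'\in\mathcal P(\mu)$ with
$$\|P-P'\|\lesssim\kappa,\qquad\|\tau(P)-\tau(P')\|\gtrsim1.\tag{14}$$

Take $L$ from Lemma 5 if $q\ge4$, and $L=2/\gamma$ otherwise. Suppose first that $\kappa\ge L^{-2}$, which includes the case $q=2$. Let $P$ have $d_1=2\gamma/3$, $d_2=4\gamma/3$, and all other differences equal to $\gamma$. Let $P'$ exchange categories 1 and 2, so that $\tau_1(P')=\tau_2(P)$. The first part of Lemma 4 gives (14).

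From now on, $\kappa<L^{-2}$, so $L\kappa\le\gamma/2$. We may relabel the categories. We may also exchange the two states, because exchanging $(a,c,x,\lambda_0)$ with $(b,d,w,\lambda_1)$ preserves (2) and negates $\tau$.

Suppose $\max(\mu^1_1,\mu^1_2)\le t\le\gamma/2$. Specify $d_1=t$ and $d_2=2t$, and specify $c$ in one of three ways.

- **(A)** If $\max(\mu^0_1,\mu^0_2)\le t$, specify $c_1=c_2=t$.
- **(B)** If $\mu^0_3\le t$, specify only $c_3=t$.
- **(C)** If $q\ge4$ and $\max(\mu^0_1,\mu^0_2)\,\mu^0_3\le t$, specify $c_1=c_2=\max(\mu^0_1,\mu^0_2)$ and $c_3=\mu^0_3$.

In each case, the table and its copy with categories 1 and 2 exchanged both belong to $\mathcal P(\mu)$. They are at distance $t$. By Lemma 4, their values of $\tau_1$ differ by at least a constant.

After relabeling, construction (A) applies whenever the four margins of two categories are at most $t$. Construction (B) applies whenever the three margins of a mixed triple are at most $t$, since exactly two of them share a state.

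Now take a triple attaining $\kappa$, and label it $((s,1),(s',2),(s'',3))$. Put $S=\mu^+_1+\mu^+_2$ and $m_0=\mu_3^{s''}$. Note that $\mu_1^s,\mu_2^{s'}\le\kappa$.

*Case $q=3$.* Either $S\le\kappa$ or $m_0\le\kappa$. Use (A) or (B), respectively, with $t=\kappa$.

*Case $q\ge4$ and $s=s'$.* We may take $s=s'=1$ and $s''=0$. Since $Sm_0\le\kappa$, construction (C) applies with $t=\kappa$.

*Case $q\ge4$ and $s\ne s'$.* We may take $(s,s',s'')=(0,1,1)$. If $m_0\ge1/L$, then $S\le L\kappa$, and (A) applies with $t=L\kappa$. If $S\ge1/L$, then $m_0\le L\kappa$, and (B) applies with $t=L\kappa$.

Otherwise $S,m_0<1/L$ and $Sm_0\le\kappa<L^{-2}$. Choose $u\in[S,1/L]$ and $m\in[m_0,1/L]$ with $um=\kappa$. The two tables of Lemma 5 then belong to $\mathcal P(\mu)$ and are at distance at most $L\kappa$. This completes the proof of (14).

**Step 4: The statistical lower bounds.** Divide the segment from $P$ to $P'$ into $N=\lceil C\sqrt n\,\kappa\rceil$ equal pieces. The segment lies in the convex set $\mathcal P(\mu)$. By (14), some adjacent endpoints $Q,Q'$ satisfy
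$$\|\tau(Q)-\tau(Q')\|\gtrsim\frac1N,\qquad\|Q-Q'\|\lesssim\frac1{C\sqrt n}.$$

Take $\mathbb P(Z=1)=1/2$. All conditional cell probabilities are at least $\varepsilon$. The chi-square divergence for one observation, and hence the Kullback–Leibler divergence, is therefore $O(\|Q-Q'\|^2)$. For a large constant $C$, Pinsker's inequality gives $\mathrm{TV}\le1/2$ for the two samples. By (12), the minimax risk is at least a constant multiple of
$$\frac1N\asymp\min\Big\{1,\frac1{\sqrt n\,\kappa}\Big\}.$$

Under $Q$, a valid confidence set contains both $\tau(Q)$ and $\tau(Q')$ with probability at least $1-0.05-0.05-0.5=0.4$. Its expected diameter satisfies the same lower bound. $\square$

### A.5 Proof of Proposition 1

**Upper bound.** It suffices to treat $K\le\theta\nu(\Delta)$ for a small constant $\theta\le1/2$, since otherwise the bound is trivial. An allowable $h$ has $h_{z1}=0$, so $\|h\|\le K\le1$.

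Follow the solution along $th$, $0\le t\le1$, with $P$ fixed. For $j\ne k$,
$$K\le\theta(\Delta_j^++\Delta_k^+)\le\theta(\alpha_j+\beta_k+\alpha_k+\beta_j).$$
For small $\theta$, the last term in Lemma 2(ii) can thus be absorbed. This gives (5), which is trivial when $j=k$. In (7), $|f_k|,|g_k|\le K$, and both totals have derivative zero. Lemma 3 and (6) give $\|\dot\pi\|\lesssim K/\nu(\Delta)$. Integrating over $t$ proves the bound.

**Lower bound.** As before, assume that the margins are positive. Let categories 1 and 2 attain $\nu(\mu)$, and let $u\le\nu(\mu)$ be the largest of their four margins. In the convention of Section A.4, specify $c_1=c_2=d_1=d_2=u$, and call the common remaining difference $g$. This table lies in $\mathcal P(\mu)$. At $h=0$, its solution is $x_k=w_k=a$, so $\tau=0$.

For $0<v\le1/2$, consider
$$x_1=w_2=y(1+v),\qquad x_2=w_1=y(1-v),\qquad x_k=w_k=y'=\frac{qa-2y}{q-2}\quad(k\ge3).$$
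These cells have the required totals. Choose $y\in(a,qa/2)$ such that
$$\frac{y\{y(1-v^2)+u\}}{a(a+u)}=\frac{y'(y'+g)}{a(a+g)}.$$
Such a value exists because the left side is smaller at $y=a$ and larger at $y=qa/2$.

Let $\lambda_0=\lambda_1$ be this common value. Then (2) holds with $h_{zk}=0$ for $k\ge3$ and
$$e^{h_{zk}}=1\pm\frac{uv}{y(1-v^2)+u},\qquad k=1,2.$$
The fraction is at most $1/2$ and is $O(uv)$. Each row of $h$ therefore has range $O(uv)$. Its first entry can be normalized to zero by rescaling $\lambda_z$.

We can thus take $v\asymp\min(1,K/u)$ while keeping both ranges at most $K$. The resulting effect is $\tau_1=-2yv$, and $y>a$. This proves the lower bound. $\square$

### A.6 Proof of Proposition 2

**Upper bound.** If all $x_k,w_k\ge\varepsilon'$ at $P$, then $\lambda\gtrsim1$. Lemma 2(iii) gives
$$c_j+d_k\gtrsim\Delta_j^++\Delta_k^+\ge\nu(\Delta),\qquad j\ne k.$$
Consider the tables in $\mathcal T$ within a sufficiently small constant multiple of $\nu(\Delta)$ of $P$. They lie in $\mathcal T_{\varepsilon/2}$. On them, $\nu$ and each sum $c_j+d_k$ with $j\ne k$ are within a factor of two of their values at $P$. Hence $\lambda\gtrsim1$ there, by Lemma 2(iii).

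By (6) and (9), $\|\dot\pi\|\lesssim1/\nu(\Delta)$ on this neighborhood. Step 4 of Section A.2 and the proof of Proposition 3 now apply with $\nu$ in place of $I$.

**Lower bound.** Assume again that the margins are positive. Use construction (A) on two categories attaining $\nu(\mu)$, with $t$ equal to the largest of their four margins. The two tables are at distance $t\le\nu(\mu)$, and their effects differ by at least a constant.

On the segment joining them, $c_k\asymp d_k$ for every $k$. Lemma 2 gives $\lambda\gtrsim1$, and so all $x_k,w_k\ge\varepsilon_0$ for some $\varepsilon_0(q,\varepsilon,r)>0$. The whole segment therefore lies in the restricted class, and Step 4 of Section A.4 gives the result. $\square$
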